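# Multiple Relay Selection Under Interference with Individual Power Constraints: Approximation Algorithms and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how well the best $K$ out of $N$ amplify-and-forward relays can be selected in polynomial time when each relay has its own power limit and $M$ co-channel interferers are present. The criterion is the signal-to-interference-plus-noise ratio (SINR), with channel fluctuations counted as noise. For $K>M$, a method is given that attains a fraction $(1-M/K)^2/5$ of the optimum, and $(1-M/K)^2$ if the channels are real. Unless P = NP, the factor $(1-M/K)^2$ cannot be improved at any fixed ratio $M/K<1$, and for $K=M$ not even an exponentially small fraction can be guaranteed. A second problem is also treated, in which $K\ge L$ selected relays know the messages of $L$ destinations and maximize the smallest SINR. The guarantee there is $(1-(L-1)/K)^2/2$, which is within 3 dB of the best possible at any fixed ratio $L/K<1$ unless P = NP. A guarantee of $1-O(L\log(2L)/K)$ also holds. All guarantees are up to an arbitrarily small relative error. The main tool is a theorem that sparsifies a complex or vector-valued beamformer while preserving its responses and every individual power constraint.

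**Index Terms**—Multiple relay selection, network beamforming, co-channel interference, individual power constraints, approximation ratio, NP-hardness.

## I. INTRODUCTION

In network beamforming, several relays weight their signals so that these add coherently at a destination [1], [2]. Each active relay needs signaling and synchronization, so usually only a subset can take part. Each also has its own battery and amplifier, so power left unused by one node is not available to another.

Blanco and Nájar [3] formulated the joint choice of $K$ relays and their weights under individual power constraints. Following [4], they replaced the cardinality by a squared $l_1$-norm and solved a sequence of semidefinite programs. Their simulations show approximation ratios close to one, but no worst-case ratio is proved. Their model also has independent noise at the relays. An interferer heard by several relays changes the problem, because the selected nodes must then cancel one another's interference.

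Earlier work on this question falls into three groups.

- Search heuristics for SINR-based selection appear in [5]. Hong et al. [6] analyzed semidefinite relaxations for node grouping with general covariance matrices. Their single-hop bound loses a factor $O(N\log K)$.
- Vertex and Shapley–Folkman arguments round a convex relaxation at the cost of about one extra variable per real linear constraint; see [7]. They respect individual power limits. However, they require $K>2M$ for $M$ complex interferers, and $K$ of order $L^2$ for $L$ destinations.
- Greedy column removal [8], [9] and volume sampling [10] work with the minimum number of nodes. They control only the total power, which may be concentrated on a few relays.

This paper obtains guarantees with the minimum number of nodes and under individual power limits. It also shows that, at any fixed load $M/K<1$ or $L/K<1$, these guarantees are optimal up to a constant factor unless P = NP. The key step is Theorem 1. It combines the removal identity of [8], [9] with the freezing of saturated variables familiar from [11], using a potential that bounds the number of relays that can saturate.

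Section II states the two selection problems. Section III presents the method and its guarantees, and Section IV gives the hardness results. Section V concludes, and the proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm and $\mathbf e_j$ the $j$th unit vector. The $i$th row of a matrix $\mathbf W$ is $\mathbf W_i$, and $\|\mathbf W\|_1=\sum_i\|\mathbf W_i\|$. The number of nonzero rows is $\operatorname{card}(\mathbf W)$. A matrix is *admissible* if all its rows have norm at most one.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

### A. One destination and $M$ interferers

Consider the two-hop network of [3], with $M$ interferers added in the first hop. Relay $i$ receives

$$x_i=\sqrt{P_s}\,h_is+\sum_{m=1}^M f_{mi}s_m+\eta_i$$

and transmits $w_ix_i$. The destination observes $\sum_i g_iw_ix_i+n_d$. The symbols have zero mean and unit power. The noises have zero mean and variances $\sigma_r^2,\sigma_d^2>0$. All symbols, noises and channel coefficients are independent, and the means and variances of the channels are known.

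The useful signal is the term carried by the mean of the end-to-end channel, and everything else is counted as disturbance. Define

$$v_i^*=\sqrt{P_s}\,E\{h_ig_i\},\qquad U_{im}^*=E\{f_{mi}g_i\},$$

$$b_i=\sigma_r^2E\{|g_i|^2\}+P_s\operatorname{Var}(h_ig_i)+\sum_m\operatorname{Var}(f_{mi}g_i).$$

Then

$$\mathrm{SINR}(\mathbf w)=\frac{|\mathbf v^H\mathbf w|^2}{\sum_i b_i|w_i|^2+\|\mathbf U^H\mathbf w\|^2+\sigma_d^2}. \tag{1}$$

For known channels, (1) is the instantaneous SINR, and with $M=0$ it is then the objective of [3]. For random channels, [3] counts the fluctuating part of the desired signal as useful, whereas (1) does not.

The power constraint of relay $i$ bounds $|w_i|$. After rescaling each coordinate, that bound is one, and the selection problem is

$$\max_{\mathbf w\in\mathbb C^N}\ \mathrm{SINR}(\mathbf w)\quad\text{s.t.}\quad |w_i|\le1\ \ \forall i,\qquad \operatorname{card}(\mathbf w)\le K. \tag{2}$$

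Without loss of generality, $\mathbf v\ne\mathbf 0$ and $b_i>0$ for all $i$.

### B. Several destinations

In the second problem the relays have decoded $L$ independent unit-power streams, one for each of $L$ destinations. Relay $i$ transmits their linear combination with weights $\mathbf W_i\in\mathbb C^{1\times L}$. Let $\mathbf G\in\mathbb C^{L\times N}$ be the known second-hop channel, with the power limits absorbed into its columns. With $\mathbf Y=\mathbf G\mathbf W$, the problem is

$$\max_{\mathbf W}\ \min_\ell\ \frac{|Y_{\ell\ell}|^2}{\sum_{j\ne\ell}|Y_{\ell j}|^2+\sigma_d^2}\quad\text{s.t.}\quad \|\mathbf W_i\|\le1\ \ \forall i,\qquad \operatorname{card}(\mathbf W)\le K. \tag{3}$$

This is also downlink antenna selection with per-antenna power constraints.

An algorithm has *guarantee* $\rho$ if it always returns a feasible point whose objective is at least $\rho$ times the optimum.

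## III. THE PROPOSED METHOD

### A. Convex relaxation

For (2), introduce activity variables $z_i$ and use the perspective relaxation [12]. For a target amplitude $a>0$, let

$$\begin{aligned}D(a)=\min_{\mathbf w,\mathbf z}\quad&\sum_i \frac{b_i|w_i|^2}{z_i}+\|\mathbf U^H\mathbf w\|^2+\sigma_d^2\\ \text{s.t.}\quad&\operatorname{Re}\mathbf v^H\mathbf w\ge a,\qquad |w_i|\le z_i\le1,\qquad \sum_i z_i\le K,\end{aligned} \tag{4}$$

with $0/0=0$. This is a second-order cone program.

After a phase rotation, an optimal solution of (2) and the indicator of its support are feasible in (4) for every $a$ up to the optimal amplitude $a^\star$. Moreover,

$$\sigma_d\max_i\sqrt{\mathrm{SINR}(\mathbf e_i)}\le a^\star\le\|\mathbf v\|_1 .$$

A geometric grid of polynomial size therefore contains a value $a$ for which $a^2/D(a)$ is at least $1-\epsilon$ times the optimum of (2).

For (3), replace the cardinality constraint by $\|\mathbf W\|_1\le K$. Rotating the columns of $\mathbf W$ makes every $Y_{\ell\ell}$ nonnegative, and SINR targets then become cone constraints [13]. The relaxed problem is solved by bisection.

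### B. Selection of the subset of relays

A relaxed solution may use every relay. The next two theorems reduce its support without changing any received signal or violating any power limit. In both, $\mathbf A\in\mathbb C^{r\times N}$ is arbitrary and $\mathbf W\in\mathbb C^{N\times L}$ is admissible.

**Theorem 1:** Let $k$ be a positive integer with $\sqrt2\,\|\mathbf W\|_1\le k$. An admissible $\mathbf W'$ with

$$\mathbf A\mathbf W'=\mathbf A\mathbf W,\qquad \operatorname{card}(\mathbf W')\le r-1+k$$

can be computed in polynomial time.

*Proof:* See Appendix B.

**Theorem 2:** An admissible $\mathbf W'$ with

$$\mathbf A\mathbf W'=\mathbf A\mathbf W,\qquad \operatorname{card}(\mathbf W')\le\|\mathbf W\|_1+2r+\frac r2\ln(2L-1)$$

can be computed in polynomial time.

*Proof:* See Appendix C.

The identity $\mathbf A\mathbf W'=\mathbf A\mathbf W$ consists of $2rL$ real equations, yet the bound in Theorem 1 does not depend on $L$.

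### C. Approximation guarantees

In the next two theorems, $\epsilon>0$ is arbitrary and the running time is polynomial in the input size and $1/\epsilon$.

**Theorem 3:** Problem (2) admits the guarantee $(1-\epsilon)\rho$ with

1. $\rho=(1-M/K)^2$, if $K>M$ and $\mathbf v,\mathbf U$ are real;
2. $\rho=(1-2M/K)^2$, if $K>2M$;
3. $\rho=\frac15(1-M/K)^2$, if $K>M$.

**Theorem 4:** Problem (3) admits the guarantee $(1-\epsilon)\rho$ with

1. $\rho=\frac12\big(1-\frac{L-1}K\big)^2$, if $K\ge L$;
2. $\rho=(1-\Delta/K)^2$, if $K>\Delta:=2L+\frac L2\ln(2L-1)$.

*Proof:* See Appendix D.

Parts 1 and 2 of Theorem 3 use the classical vertex argument. The remaining statements depend on Theorems 1 and 2.

For fixed $M$ or $L$, both problems have a polynomial-time approximation scheme. Part 2 of each theorem covers large $K$, and for bounded $K$ all subsets can be enumerated.

### D. Description of the algorithm

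**Algorithm 1**

STEP 1) RELAXATION: Solve the relaxed problem of Section III-A.

STEP 2) SELECTION: For each applicable part of Theorem 3 or 4, scale the relaxed beamformer and sparsify it as in Appendix D. Keep the best result.

STEP 3) WEIGHTS: Optionally, optimize the weights again on the selected subset.

The proofs are written in exact arithmetic. Polynomially many bits suffice: since $\sigma_d^2>0$, exponentially small errors in the received signals are absorbed by the factor $1-\epsilon$.

## IV. HARDNESS RESULTS

**Theorem 5:** Assume P ≠ NP. Fix $0<\epsilon<1$. Let $K(M)\ge(1+\epsilon)M$ be a polynomially bounded integer function, computable in time polynomial in $M$. The following statements hold even for real, deterministic channels.

1. No polynomial-time algorithm for (2) has guarantee $(1-(1-\epsilon)M/K)^2$ on the instances with $K=K(M)$ and $M\ge1/\epsilon$.
2. The same holds for (3), with $M=L-1$.
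3. For any constant $j$, no polynomial-time algorithm for (2) has guarantee $2^{-N^j}$ on the instances with $K=M$.
4. Problem (2) cannot be solved exactly in polynomial time even for $M=1$.

*Proof:* See Appendix E.

Fix a load $0<\alpha<1$ and let $K=\lceil M/\alpha\rceil$, with $M=L-1$ for (3). Letting $\epsilon\to0$ in Theorems 3–5 gives Table I.

**TABLE I.** Supremum of the constant guarantees attainable in polynomial time, assuming P ≠ NP.

| Problem | At least | At most |
|---|---|---|
| (2), real channels | $(1-\alpha)^2$ | $(1-\alpha)^2$ |
| (2), complex channels | $(1-\alpha)^2/5$, and $(1-2\alpha)^2$ if $\alpha<1/2$ | $(1-\alpha)^2$ |
| (3) | $(1-\alpha)^2/2$ | $(1-\alpha)^2$ |

## V. CONCLUSIONS

Under individual power constraints, the approximability of relay selection is governed by the number of interferers or destinations per selected relay. At every fixed load below one, it has been determined exactly for (2) with real channels, within 7 dB for (2) with complex channels, and within 3 dB for (3), assuming P ≠ NP. None of the guarantees depends on the number of candidate relays or on the channel gains.

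The exact constants in the last two cases remain open. In particular, it is not settled here whether the factor $\sqrt2$ in Theorem 1 or the logarithm in Theorem 2 can be removed.

## APPENDIX A: REMOVAL OF ONE ROW

The following is a weighted form of the identity behind greedy column removal [8], [9].

**Lemma 1:** Let $\mathbf A\in\mathbb C^{r\times n}$ and $\mathbf W\in\mathbb C^{n\times L}$ with $n>r$. For weights $x_i>0$, put $\mathcal E(\mathbf W)=\sum_i\|\mathbf W_i\|^2/x_i$. There are numbers $\pi_j\in[0,1]$ with $\sum_j\pi_j\ge n-r$ and, for each $j$ with $\pi_j>0$, a matrix $\mathbf W^{(j)}$ whose $j$th row is zero, such that $\mathbf A\mathbf W^{(j)}=\mathbf A\mathbf W$ and

$$\sum_{j:\pi_j>0}\pi_j\big[\mathcal E(\mathbf W^{(j)})-\mathcal E(\mathbf W)\big]\le\mathcal E(\mathbf W). \tag{5}$$

*Proof:* Let $\mathbf S=\operatorname{diag}(\sqrt{x_i})$, and let $\mathbf P$ be the orthogonal projector onto the kernel of $\mathbf A\mathbf S$. Put $\pi_j=P_{jj}$, so that $\sum_j\pi_j=\operatorname{rank}\mathbf P\ge n-r$. Define

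$$\mathbf Z=(\mathbf I-\mathbf P)\mathbf S^{-1}\mathbf W,\qquad \mathbf W^{(j)}=\mathbf S\big(\mathbf Z-\pi_j^{-1}\mathbf P\mathbf e_j\mathbf Z_j\big).$$

The $j$th row of $\mathbf W^{(j)}$ vanishes, and $\mathbf A\mathbf W^{(j)}=\mathbf A\mathbf W$. Since $\mathbf P\mathbf Z=\mathbf 0$ and $\|\mathbf P\mathbf e_j\|^2=\pi_j$,

$$\mathcal E(\mathbf W^{(j)})=\|\mathbf Z\|_F^2+\|\mathbf Z_j\|^2/\pi_j .$$

Inequality (5) now follows from $\|\mathbf Z\|_F^2\le\mathcal E(\mathbf W)$. ∎

## APPENDIX B: PROOF OF THEOREM 1

The procedure keeps $\mathbf W$ admissible and $\mathbf A\mathbf W$ fixed. Every nonzero row is either *frozen*, and never changes again, or *active*. Each active row has an integer multiplicity $n_i\ge1$. Define

$$q=k-\#\{\text{frozen rows}\},\qquad e=\sum_{i\text{ active}}n_i-r+1,\qquad \Phi=\sum_{i\text{ active}}\frac{\|\mathbf W_i\|^2}{n_i}.$$

The invariant is

$$e\le q\qquad\text{or}\qquad \Phi e\le\frac{q(q+1)}2. \tag{6}$$

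*Initialization.* Make every nonzero row active, with $n_i=\lceil2N\|\mathbf W_i\|\rceil$. Then $\Phi\le\|\mathbf W\|_1/(2N)$ and $e\le2N\|\mathbf W\|_1+N$. Hence

$$\Phi e\le\|\mathbf W\|_1^2+\tfrac12\|\mathbf W\|_1\le\frac{k(k+1)}2 .$$

*Stopping.* If $e\le q$, then

$$\operatorname{card}(\mathbf W)\le(k-q)+(e+r-1)\le r-1+k,$$

and the procedure stops. If $e>q=0$, then (6) gives $\Phi=0$. Only the $k$ frozen rows are then nonzero, and it stops as well.

*One step.* Otherwise $e>q\ge1$. Write $T=q(q+1)/2$, so that $\Phi e\le T$.

Split each active row into $n_i$ copies equal to $\mathbf W_i/n_i$, repeating the corresponding column of $\mathbf A$. There are $e-1+r>r$ copies, and their total squared norm is $\Phi$. By Lemma 1 with unit weights, some copy can be removed while this total increases by at most $\Phi/(e-1)$.

Add the remaining copies of each row together, leave the frozen rows unchanged, and call the result $\mathbf W^*$. Let $n_i^*$ be the new multiplicities. A row with $n_i^*=0$ is zero. By the Cauchy–Schwarz inequality,

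$$\sum_{i:\,n_i^*>0}\frac{\|\mathbf W_i^*\|^2}{n_i^*}\le\frac{\Phi e}{e-1}. \tag{7}$$

If $\mathbf W^*$ is admissible, accept it with the multiplicities $n_i^*$. Then $e$ decreases by one, and (7) shows that $\Phi e$ does not increase.

If $\mathbf W^*$ is not admissible, move from $\mathbf W$ toward $\mathbf W^*$ up to the last admissible point of the segment, keeping the old multiplicities. The function $\Phi$ is convex and $n_i\ge n_i^*$, so (7) bounds its value at that point by $T/(e-1)$. Some active row $i$ has norm one there. Freeze it, and put $m=n_i-1$. The new quantities satisfy

$$q'=q-1,\qquad e'=e-1-m,\qquad \Phi'\le\frac{T}{e'+m}-\frac1{m+1}.$$

If $e'\le q'$, the invariant holds. Otherwise $e'=q+d$ with $d\ge0$, and it remains to prove $\Phi'e'\le T-q$. This follows from

$$\frac{Tm}{e'+m}+\frac{e'}{m+1}-q\ge0. \tag{8}$$

Multiply the left side of (8) by $(m+1)(e'+m)$ and put $p=(q-1)(m-1)$. The result is

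$$Tm(m+1)+(q+d+m)(d-qm)=d^2+d-dp+\tfrac12qmp .$$

For $m=0$, this equals $d^2+dq\ge0$. For $m\ge1$, one has $0\le p\le qm$, so it is at least $d^2-dp+p^2/2\ge0$. Thus (6) is preserved.

Every step decreases $\sum_i n_i$, which is initially at most $2N^2$. The procedure therefore stops after polynomially many steps. ∎

## APPENDIX C: PROOF OF THEOREM 2

Call a row *fractional* if its norm lies strictly between zero and one, and let $n$ be the number of such rows. Only fractional rows are changed.

*First phase.* Let $\mathbf a_i$ be the $i$th column of $\mathbf A$. While $n>2rL$, there is a nontrivial real relation $\sum_i\theta_i\mathbf a_i\mathbf W_i=\mathbf 0$ among the fractional rows. Choose its sign so that $\sum_i\theta_i\|\mathbf W_i\|\le0$. Replace $\mathbf W_i$ by $(1+\tau\theta_i)\mathbf W_i$, and increase $\tau$ from zero until one of these rows has norm zero or one. This decreases $n$ without increasing $\|\mathbf W\|_1$.

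*Second phase.* While $n>2r$, apply Lemma 1 to the fractional rows with $x_i=\|\mathbf W_i\|$, so that $\mathcal E(\mathbf W)=\sum_i x_i$. The inequality $y\le(y^2/x+x)/2$ gives

$$\sum_i\|\mathbf W_i^{(j)}\|-\sum_i x_i\le\tfrac12\big[\mathcal E(\mathbf W^{(j)})-\mathcal E(\mathbf W)-x_j\big].$$

By (5), the sum of the right sides with weights $\pi_j$ is at most

$$\tfrac12\sum_j(1-\pi_j)x_j\le r/2 .$$

Hence some $\mathbf W^{(j)}$ increases $\|\mathbf W\|_1$ by at most $r/(2(n-r))$. Move toward it until it is reached or a fractional row attains norm one. By convexity, the same bound on the increase holds. In either case $n$ decreases.

The total increase is at most

$$\frac r2\sum_{n=2r+1}^{2rL}\frac1{n-r}\le\frac r2\ln(2L-1).$$

At the end there are at most $2r$ fractional rows, and the number of rows of norm one is at most the final value of $\|\mathbf W\|_1$. ∎

## APPENDIX D: PROOFS OF THEOREMS 3 AND 4

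Let $(\mathbf w,\mathbf z)$ solve (4) at the best grid value $a$, and discard the indices with $z_i=0$. Write

$$D=D(a)=\nu+I+\sigma_d^2,\qquad \nu=\sum_i b_i|w_i|^2/z_i,\qquad I=\|\mathbf U^H\mathbf w\|^2 .$$

For Theorem 3 it suffices to find a feasible point of (2) with SINR at least $\rho a^2/D$.

*Theorem 3, parts 1 and 2.* In the real case, $\mathbf w$ may be replaced by its real part; set $d=M$. In the complex case, set $d=2M$. Put $k=K-d$, $c=k/K$ and $y_i=w_i/z_i$, so that $|y_i|\le1$.

For $\boldsymbol\zeta$ with entries in $[0,1]$, let $\mathbf w(\boldsymbol\zeta)$ have entries $\zeta_iy_i$. Consider the polytope defined by

$$\mathbf U^H\mathbf w(\boldsymbol\zeta)=c\,\mathbf U^H\mathbf w,\qquad \sum_i\zeta_i=c\sum_i z_i .$$

It contains $c\mathbf z$ and involves $d+1$ real equations. On it, the function

$$Q(\boldsymbol\zeta)=\frac{|\mathbf v^H\mathbf w(\boldsymbol\zeta)|^2}{\sum_i\zeta_ib_i|y_i|^2+c^2I+\sigma_d^2}$$

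is convex, and $Q(c\mathbf z)\ge c^2a^2/D$.

While more than $d+1$ entries of $\boldsymbol\zeta$ are fractional, there is a line through $\boldsymbol\zeta$ that satisfies the equations and changes only those entries. Move to the endpoint of its feasible segment with the larger $Q$. This does not decrease $Q$, and it makes one more entry integral.

At the end $\sum_i\zeta_i\le k$. If a fractional entry remains, at most $k-1$ entries equal one, so the support has size at most $(k-1)+(d+1)=K$. If none remains, the size is at most $k$. Since $\zeta_i^2\le\zeta_i$, one has $\mathrm{SINR}(\mathbf w(\boldsymbol\zeta))\ge Q(\boldsymbol\zeta)\ge c^2a^2/D$.

*Theorem 3, part 3.* Put $k=K-M$ and

$$\theta=\frac\nu D,\qquad \lambda=\frac D{2K},\qquad c=\frac{k}{K\sqrt{2(1+2\theta)}} .$$

To control the amplified noise, tighten the amplitude limits to

$$\beta_i=\max\Big\{c|w_i|,\ \min\big\{1,\sqrt{\lambda/b_i}\big\}\Big\}\le1 .$$

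The vector with entries $cw_i/\beta_i$ is admissible. By the Cauchy–Schwarz inequality,

$$\sum_i\frac{c|w_i|}{\beta_i}\le c\Big(\sum_i z_i\Big)^{1/2}\Big(\sum_i\frac{|w_i|^2(1+b_i/\lambda)}{z_i}\Big)^{1/2}\le cK\sqrt{1+2\theta}=\frac k{\sqrt2}.$$

Apply Theorem 1 to this vector with $\mathbf A=[\mathbf v,\mathbf U]^H\operatorname{diag}(\beta_i)$ and $r=M+1$. Undoing the scaling gives $\mathbf w'$ with

$$\operatorname{card}(\mathbf w')\le K,\qquad |w_i'|\le\beta_i,\qquad [\mathbf v,\mathbf U]^H\mathbf w'=c\,[\mathbf v,\mathbf U]^H\mathbf w .$$

Since $b_i\beta_i^2\le c^2b_i|w_i|^2+\lambda$, the amplified noise is at most $c^2\nu+D/2$. Also, $c^2I+\sigma_d^2\le(1-\theta)D$. Therefore

$$\mathrm{SINR}(\mathbf w')\ge\frac{a^2}D\cdot\frac{c^2}{\frac32-\theta+c^2\theta}=\frac{a^2}D\cdot\frac{(k/K)^2}{(1+2\theta)(3-2\theta)+(k/K)^2\theta}.$$

The last denominator is at most $4+1=5$.

*Theorem 4.* Let $\mathbf W$ solve the relaxation of (3). For $0<c\le1$, the matrix $c\mathbf W$ is admissible and satisfies $\|c\mathbf W\|_1\le cK$. It retains at least a fraction $c^2$ of every SINR, and the SINRs depend only on $\mathbf G\mathbf W$. Take $\mathbf A=\mathbf G$ and $r=L$.

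For part 1, apply Theorem 1 with $k=K-L+1$ and $c=k/(\sqrt2K)$. For part 2, apply Theorem 2 with $c=1-\Delta/K$. ∎

## APPENDIX E: PROOF OF THEOREM 5

The reductions for parts 1–3 use the following result of [14], in the form stated in [15]. For every constant $C>1$, given subsets $S_1,\dots,S_n$ of $\{1,\dots,m\}$ and an integer $1\le\kappa\le n$, it is NP-hard to distinguish two cases:

- **(Y)** Some $\kappa$ of the sets partition $\{1,\dots,m\}$.
- **(N)** Every cover uses at least $C\kappa$ sets.

The next lemma compresses such an instance into $C\kappa$ dimensions, using the rank-preserving matrix of [16].

**Lemma 2:** Let $C\ge2$ be an integer and $M=C\kappa$. One can construct in polynomial time $\mathbf t,\mathbf p_1,\dots,\mathbf p_n\in\mathbb Z^M$ and a rational $\delta>0$ with the following properties. In case (Y), $\mathbf t$ is the sum of $\kappa$ of the $\mathbf p_j$. In case (N), $\mathbf t$ is at distance at least $\delta$ from the complex span of any set of fewer than $M$ of the $\mathbf p_j$.

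*Proof:* Let $\mathbf V$ be the $M\times m$ matrix with entries $V_{ab}=X^{ab}$, where $X=(mM)^M+2$.

Let $\mathbf B$ be an $m\times d$ zero-one matrix of rank $d\le M$. By the Cauchy–Binet formula, the determinant of the first $d$ rows of $\mathbf V\mathbf B$ is

$$\sum_{J=\{j_1<\dots<j_d\}}\det\big(X^{aj}\big)_{a\le d,\ j\in J}\ \det\mathbf B_J ,$$

where $\mathbf B_J$ consists of the rows indexed by $J$. As a polynomial in $X$, the first factor has leading term $X^{\sum_a aj_a}$.

Among the sets with $\det\mathbf B_J\ne0$, the one chosen greedily from the last row upward is largest in every position. Its leading term cannot cancel, so the polynomial is nonzero. Its coefficients are integers of modulus at most $(mM)^M$, so the chosen $X$ is not a root. Hence $\mathbf V\mathbf B$ has rank $d$.

Let $\mathbf t=\mathbf V\mathbf 1$, and let $\mathbf p_j$ be $\mathbf V$ times the incidence vector of $S_j$. Case (Y) is immediate.

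In case (N), fewer than $M$ incidence vectors cannot span $\mathbf 1$, because their sets do not form a cover. Apply the rank statement to a maximal independent subset of them together with $\mathbf 1$. It shows that $\mathbf t$ lies outside the span of the corresponding $\mathbf p_j$. The squared distance is a ratio of positive integer Gram determinants. By Hadamard's inequality one can take $\delta=H^{-M}$, where the integer $H\ge1$ bounds all $\|\mathbf p_j\|$. ∎

For parts 1 and 2, take $C=\lceil2/\epsilon\rceil$ and $K=K(M)$, and put

$$\xi=1-\frac{(1-\epsilon)M}K,\qquad \mu=\frac{\epsilon M}{2K}.$$

Since $1\le\kappa\le\epsilon M/2$,

$$K-\kappa\ge M+1,\qquad \frac{K-M}{K-\kappa}\le1-\frac{M-\kappa}K\le\xi-\mu\le\xi(1-\mu). \tag{9}$$

*Part 1.* Let $b_i=1$, $\sigma_d^2=K/\mu$, and let $R\ge\sigma_d/\delta$ be an integer. There are two kinds of relays.

- Each of $K$ *main* relays has $v_i=1$, and its column of $\mathbf U^H$ is $R\mathbf t$.
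- *Helper* $j$ has $v_j=0$, and its column is $-KR\mathbf p_j$.

These data arise from deterministic channels with $g_i=P_s=\sigma_r^2=1$ and suitable power limits.

In case (Y), give weight one to $K-\kappa$ main relays, and weight $(K-\kappa)/K$ to the helpers of the partition. The interference cancels, so the optimum is at least

$$\frac{(K-\kappa)^2}{(1+\mu)\sigma_d^2}.$$

In case (N), consider any feasible $\mathbf w$. If it uses at least $M$ helpers, then $|\mathbf v^H\mathbf w|\le K-M$. If it uses fewer, then $\|\mathbf U^H\mathbf w\|\ge R\delta|\mathbf v^H\mathbf w|$, so its SINR is at most $(R\delta)^{-2}\le\sigma_d^{-2}$. The optimum is thus at most $(K-M)^2/\sigma_d^2$.

By (9), the ratio of the two bounds is at most $\xi^2(1-\mu)^2(1+\mu)<\xi^2$. An algorithm with guarantee $\xi^2$ would distinguish (Y) from (N).

*Part 2.* Number the destinations $0,\dots,M$. Put $\sigma_d^2=1$, $\Gamma=2L$ and $\eta=\delta/(2\Gamma M)$. Let $\mathbf s_i=\mathbf e_i$ for $i\le M$, $\mathbf s_{M+1}=-\mathbf 1$, and $\mathbf s_i=\mathbf 0$ for $i>M+1$. These vectors sum to zero.

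There are $K-\kappa$ main relays and $n$ helpers. Their columns of $\mathbf G$ are, respectively,

$$\begin{bmatrix}\Gamma\\R(\mathbf t+\eta\mathbf s_i)\end{bmatrix},\qquad \begin{bmatrix}0\\-KR\mathbf p_j\end{bmatrix}.$$

Choose the integer $R$ so large that $\omega=\Gamma K/(R\eta)$ satisfies $M\omega^2\le\mu/2$.

In case (Y), transmit stream $0$ with the weights of part 1 multiplied by $1-\mu/2$. For stream $\ell\ge1$, give the first $M+1$ main relays the weights $\omega(\mathbf e_\ell-\mathbf 1/(M+1))$. Each row has squared norm at most $(1-\mu/2)^2+\mu/2\le1$. The matrix $\mathbf Y$ is diagonal, with

$$Y_{00}=(1-\mu/2)\Gamma(K-\kappa),\qquad Y_{\ell\ell}=\Gamma K\quad(\ell\ge1).$$

The optimum is therefore at least $(1-\mu/2)^2\Gamma^2(K-\kappa)^2$.

In case (N), suppose that every SINR exceeds $\Gamma^2(K-M)^2$. Then fewer than $M$ helpers are used, since otherwise $|Y_{00}|\le\Gamma(K-M)$. There is thus a real unit vector $\boldsymbol\phi$, orthogonal to their vectors $\mathbf p_j$, with $\boldsymbol\phi^T\mathbf t\ge\delta$. It follows that

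$$\Big\|\mathbf Y_0-\frac{\Gamma}{R\,\boldsymbol\phi^T\mathbf t}\sum_{\ell=1}^M\phi_\ell\mathbf Y_\ell\Big\|\le\frac{\Gamma\eta}\delta\sum_i\|\mathbf s_i\|\le1. \tag{10}$$

On the other hand, write $\mathbf Y=\operatorname{diag}(Y_{\ell\ell})(\mathbf I+\mathbf E)$. Every SINR exceeds $\Gamma^2$, so $|Y_{00}|>\Gamma$ and $\|\mathbf E\|_F\le\sqrt L/\Gamma\le1/2$. The distance from $\mathbf Y_0$ to the span of the other rows is then at least $|Y_{00}|/2>1$, which contradicts (10).

The optimum in case (N) is therefore at most $\Gamma^2(K-M)^2$. By (9), the ratio of the two bounds is again below $\xi^2$.

*Part 3.* Use the construction of part 1 with $C=2$, $K=M$ and $\sigma_d^2=1$. In case (Y), the optimum is at least $1/(K+1)$. In case (N), a beamformer with nonzero signal uses fewer than $M$ helpers, so the optimum is at most $(R\delta)^{-2}$. An integer $R$ with polynomially many bits makes the ratio smaller than $2^{-N^j}$.

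*Part 4.* It is NP-complete to decide whether integers $c_1,\dots,c_{2K}$ can be split into two halves of equal size and equal sum [17]. Take $M=1$, $v_i=b_i=\sigma_d^2=1$ and $U_{i1}=2Kc_i-\sum_j c_j$. Every feasible $\mathbf w$ satisfies

$$\mathrm{SINR}(\mathbf w)\le\frac{\|\mathbf w\|_1^2}{\|\mathbf w\|_1^2/K+1}\le\frac{K^2}{K+1}.$$

The value $K^2/(K+1)$ is attained exactly when $\mathbf w$ is a unimodular multiple of the indicator of a $K$-set on which the $U_{i1}$ sum to zero. Such a set exists if and only if the required split does. ∎

## REFERENCES

[1] Y. Jing and H. Jafarkhani, "Network beamforming using relays with perfect channel information," *IEEE Trans. Inf. Theory*, 2009.

[2] V. Havary-Nassab, S. Shahbazpanahi, A. Grami, and Z.-Q. Luo, "Distributed beamforming for relay networks based on second-order statistics of the channel state information," *IEEE Trans. Signal Process.*, 2008.

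[3] L. Blanco and M. Nájar, "Sparse multiple relay selection for network beamforming with individual power constraints using semidefinite relaxation," *IEEE Trans. Wireless Commun.*, 2016.

[4] O. Mehanna, N. D. Sidiropoulos, and G. B. Giannakis, "Joint multicast beamforming and antenna selection," *IEEE Trans. Signal Process.*, 2013.

[5] H. Ruan and R. C. de Lamare, "Study of joint MSINR and relay selection algorithms for distributed beamforming," arXiv:1707.08189, 2017.

[6] M. Hong, Z. Xu, M. Razaviyayn, and Z.-Q. Luo, "Joint user grouping and linear virtual beamforming: Complexity, algorithms and approximation bounds," arXiv:1209.4683, 2012.

[7] A. Askari, A. d'Aspremont, and L. El Ghaoui, "Approximation bounds for sparse programs," *SIAM J. Math. Data Sci.*, 2022.

[8] F. R. de Hoog and R. M. M. Mattheij, "Subset selection for matrices," *Linear Algebra Appl.*, 2007.

[9] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, 2013.

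[10] A. Nikolov, M. Singh, and U. Tantipongpipat, "Proportional volume sampling and approximation algorithms for A-optimal design," in *Proc. SODA*, 2019.

[11] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, 1981.

[12] A. Frangioni and C. Gentile, "Perspective cuts for a class of convex 0–1 mixed integer programs," *Math. Program.*, 2006.

[13] A. Wiesel, Y. C. Eldar, and S. Shamai, "Linear precoding via conic optimization for fixed MIMO receivers," *IEEE Trans. Signal Process.*, 2006.

[14] M. Bellare, S. Goldwasser, C. Lund, and A. Russell, "Efficient probabilistically checkable proofs and applications to approximation," in *Proc. STOC*, 1993.

[15] S. Arora, L. Babai, J. Stern, and Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations," *J. Comput. Syst. Sci.*, 1997.

[16] A. Gabizon and R. Raz, "Deterministic extractors for affine sources over large fields," *Combinatorica*, 2008.

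[17] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
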